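\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{On the threshold for non-trivial solutions of the local equilibrium equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We locate, for large $q$, the average degree at which the local equilibrium
equations for coloring a random graph with $q$ colors acquire non-trivial solutions. It is
$q(\ln q-\ln\ln q+\ln 2+o(1))$. Below this value the only solution is the white one and
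all legal colorings belong to one cluster. Above it the legal colorings produce
exponentially many exact solutions, whose complexity we compute at leading order. The same
value is therefore the connectivity threshold of the space of colorings. It is smaller than
the thresholds for survey propagation and for the freezing of typical colorings.
\end{abstract}

\section{Introduction}

The legal colorings of a sparse random graph may split into many clusters, and one would
like to label the clusters by solutions of local equations. Parisi \cite{P} associated such
a solution, the extremal directional whitening, to each legal coloring. His theorem (C)
says that, with probability tending to one, a change of the coloring within a bounded
distance $L$ of a given node does not change the solution. He conjectured that whitenings
and clusters are in one to one correspondence, and asked how many whitenings there are.

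Theorem (C) does not say when the restriction on $L$ is needed, or when the solution is
anything other than all white. The best answers known to us are the following, where $d$ is
the average degree and $q$ is large. Anastos and Frieze \cite{AF} proved that the colorings
form a single cluster for $d\le q(\ln q-(4+o(1))\ln\ln q)$. Molloy \cite{M} proved that
typical colorings have frozen nodes from $d=q(\ln q+\ln\ln q+1+o(1))$ onwards, so that
there the colorings are disconnected. The cavity method places the onset of survey
propagation at $q(\ln q+\ln\ln q+1-\ln2+o(1))$ \cite{KPW}.

Atypical frozen solutions have also been considered. Coja-Oghlan \cite{CO} bounded the
number of a variant of the whitenings near the colorability threshold. The cavity method
has been applied to completely frozen solutions of hypergraph bicoloring \cite{BDSZ}, and
to completely forced warning propagation fixed points for colorings of regular graphs
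\cite{FKSDZ}.

In this note we close the gap between \cite{AF} and \cite{M}, up to $o(q)$; neither bound
is sharp. Below the threshold theorem (C) holds with no restriction on $L$, and above it
this stronger statement fails. Section 2 states the results and Section 3 treats the region
below the threshold. Sections 4 and 5 treat the region above it.

\section{Whitening a random graph}

\subsection{Solutions and clusters}

The graph $G$ is uniform among those with $N$ nodes and $M=\lfloor\alpha N\rfloor$ edges.
We put
\[
d=2\alpha,\qquad \lambda=d/q,\qquad r=q-1 .
\]
A \emph{cluster} is a connected component of the set of legal colorings, two colorings
being adjacent if they differ at one node.

Let $w(i|j)\in\{0,\dots,q\}$ be given for every ordered pair of adjacent nodes, $0$ being
white. Let $F(i)$ be the set of non-white values among the $w(l|i)$, and let $F(i|j)$ be
the same set with $l=j$ left out. We use the local equilibrium equations of \cite{P} in
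their usual warning propagation form: $F(i)\ne[q]$ for all $i$, and
\begin{equation}\label{LE}
w(i|j)=\begin{cases}c&\text{if }F(i|j)=[q]\setminus\{c\},\\
0&\text{if }|F(i|j)|\le q-2.\end{cases}
\end{equation}
The \emph{node value} $w(i)$ is $c$ if $F(i)=[q]\setminus\{c\}$, and $0$ if there is no
such $c$.

Given a legal coloring $\sigma$, start from $w(i|j)=\sigma(i)$ and keep whitening entries
with $|F(i|j)|\le q-2$. The result $w_\sigma$ solves (\ref{LE}) and is the \emph{extremal
directional whitening} of $\sigma$. Its non-white entries form the largest
\emph{self-supporting} set. By this we mean a set $E$ of directed edges such that, for
$(i|j)\in E$, the nodes $l\ne j$ with $(l|i)\in E$ carry all the colors other than
$\sigma(i)$.

A pair $(U,\sigma)$, with $U\neq\emptyset$ and $\sigma$ a legal coloring of $G[U]$, is
\emph{frozen} if every node of $U$ has neighbours in $U$ of all the other colors. We need
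two elementary facts.
\begin{itemize}
\item The non-white node values of a non-trivial solution form a frozen pair. Indeed
$w(i|j)=c\ne0$ implies $w(i)=c$, so only legality needs checking. If adjacent nodes had
$w(i)=w(j)=c$, then $w(j|i)=0$. Hence $F(i|j)=F(i)$ and $w(i|j)=c$, contrary to
$c\notin F(j)$.
\item If a legal coloring agrees with $\sigma$ wherever $w_\sigma(i)\ne0$, the non-white
entries of $w_\sigma$ are self-supporting for it too. Therefore $w_\sigma$ is determined by
its node values. It is also constant on clusters, because no node of a frozen pair can be
the first of that pair to change color.
\end{itemize}

\subsection{The threshold}

Define
\[
d_*=q(\ln q-\ln\ln q+\ln2),\qquad \Sigma(d)=\ln q-\frac{d}{2q}-qe^{-d/q}.
\]
Fix $\varepsilon\in(0,1)$ and let $q\ge q_0(\varepsilon)$. The following theorems, lettered
after those of \cite{P}, hold with high probability (whp) when $N\to\infty$ at fixed $q$
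and $d$.

\medskip
\noindent(D) \emph{If $d\le d_*-\varepsilon q$, the only solution of the local equilibrium
equations is the white one. Legal colorings exist and they form a single cluster.}

\medskip
\noindent(E) \emph{If $d_*+\varepsilon q\le d\le(2-\varepsilon)q\ln q$, then
$\Sigma(d)\ge\frac\varepsilon4\ln q$, and the number $\cN$ of extremal directional
whitenings of legal colorings satisfies}
\[
(1-\varepsilon)\Sigma(d)\le \frac1N\ln\cN\le(1+\varepsilon)\Sigma(d).
\]
\emph{The lower bound is attained by whitenings with at least $(1-q^{-20})N$ non-white
nodes. It is also a lower bound for the number of clusters.}

\medskip
Theorem (C) concerns the probability $Q(N,\alpha,L)$ that two colorings differing only
within distance $L$ of a given node have different whitenings. Write $Q(N,\alpha,\infty)$
when the two colorings are unrestricted. Then $Q(N,\alpha,\infty)\to0$ in the range of (D),
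and $Q(N,\alpha,\infty)\to1$ in the range of (E).

The inequality $\Sigma(d)\ge\frac\varepsilon4\ln q$ holds at the two ends of the range, and
$\Sigma$ is concave. The rest of the note proves the other assertions. The symbols $o$ and
$O$ refer to $q\to\infty$, while $o_N$ and $O_N$ refer to $N\to\infty$ at fixed $q$. We
always have $d\le2q\ln q$.

\section{Recoloring below the threshold}

\subsection{Nearly frozen pairs}

In this subsection and in Lemma \ref{pieces} the $2M$ ends of the edges are taken
independent and uniform. This multigraph is simple with probability bounded away from zero,
so statements that hold whp pass to $G$.

\begin{lemma}\label{sparse}
Whp: (a) every non-empty set of at most $q^{-10}N$ nodes induces average degree less than
$3$; (b) every set of $xN$ nodes induces average degree at most $dx+q^{2/3}$; (c) the sum
of the squared degrees is at most $(d+1)^2N$, and for each fixed radius only $o_N(N)$ balls
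contain a cycle.
\end{lemma}

\begin{proof}
The expected number of sets of $xN$ nodes violating (a) is at most
$[(e/x)(edx/3)^{3/2}]^{xN}$, and the sum over $x\le q^{-10}$ tends to zero. For
$x\ge q^{-10}$, Bernstein's inequality shows that a given set violates (b) with probability
at most $\exp(-q^{1/4}xN)$. There are at most $(eq^{10})^{xN}$ such sets. Part (c) is
standard.
\end{proof}

A legal coloring of $G[U]$ with $q'$ colors is \emph{nearly frozen} if at most $q^{-12}N$
nodes of $U$ miss one of the other $q'-1$ colors among their neighbours in $U$.

\begin{lemma}\label{first}
Whp, for all $q/4\le q'\le q$ and $x\ge q^{-10}$, the number of nearly frozen pairs with
$q'$ colors and $|U|=xN$ is at most $N^2e^{xNf}$, where
\[
f=\ln(e^2/x)+\ln q-\frac y2-(1-o(1))q'e^{-y},\qquad y=\frac{dx}{q'} .
\]
\end{lemma}

\begin{proof}
There are at most $(eq/x)^{xN}$ candidate pairs. Each is legal with probability at most
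$(1-x^2/q')^M=O_N(e^{-xNy/2})$.

Fix a candidate, with $n_c$ nodes of color $c$, and reveal the class containing each end of
each edge. Suppose that the pair is legal and that Lemma \ref{sparse}(b) holds for $U$. Let
$e_{cc'}$ be the number of edges between two classes, and let $Z$ count the pairs (node,
missing color). By convexity
\[
\E Z=\sum_{c\ne c'}n_ce^{-e_{cc'}/n_c}-O_N(1)\ge(1-o(1))\,xNq'e^{-y}.
\]
Occupation numbers are negatively associated \cite{DR}. Therefore
\[
\PP(Z\le q^{-11}N)\le q^{q^{-11}N}\E q^{-Z}\le\exp\big(xN-(1-1/q)\E Z\big).
\]
Multiply the three bounds and apply Markov's inequality.
\end{proof}

\subsection{Proof of theorem (D)}

We claim that whp there is no nearly frozen pair with
\begin{equation}\label{range}
q/4\le q'\le q,\qquad q^{-10}\le x\le1-\frac{3(q-q'-4)}{2q}.
\end{equation}
Put $t=q'/q$, $\lambda_0=d_*/q-\varepsilon$ and $z=\lambda_0-y$. Then
$z\ge\lambda_0(1-x/t)\ge\lambda_0(1-t)/2-o(1)$, and so $te^{z/2}\ge1-o(1)$. Since
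$q'e^{-y}=\frac12te^{z+\varepsilon}\ln q$, we get
\[
f\le\ln(e^2/x)+\frac z2+\Big(\frac12+o(1)\Big)\ln q
-\Big(\frac12-o(1)\Big)e^{\varepsilon+z/2}\ln q .
\]
This is less than $-1$ if $x\ge1/8$. It is also less than $-1$ if $x<1/8$, because then
$z\ge\lambda_0/2$. The claim follows from Lemma \ref{first}.

By Lemma \ref{sparse}(a) a frozen pair has more than $q^{-10}N$ nodes. Taking $q'=q$, we
see that the white solution is the only one.

We turn to connectivity. Whp $G$ is $\chi$-colorable if $d<2(\chi-1)\ln(\chi-1)$ \cite{AN}.
So we may fix a legal coloring with at most $2q/3$ classes $T_1,T_2,\dots$, in decreasing
order of size. As in \cite{AF}, we bring an arbitrary coloring to this one class by class.

Suppose that $T_1,\dots,T_j$ have the colors $1,\dots,j$, and that these colors are absent
from the set $V_j$ of the remaining nodes. Note that $|V_j|\le(1-3j/(2q))N$. Call the
colors $j+1,\dots,j+4$ \emph{spare} and the other $q'=q-j-4$ colors \emph{main}. Let $R$ be
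the set of nodes with spare colors.

If $|R|\le q^{-10}N$, every subgraph of $G[R]$ has a node of degree at most $2$. Such a
graph is $3$-colorable and its $4$-colorings form one cluster \cite{DFFV}. We can therefore
free the color $j+1$ and then give it to the nodes of $T_{j+1}$. It remains to show that
$R$ can be made smaller whenever $|R|>q^{-10}N$.

Let $\sigma$ be the current coloring and $U_0=V_j\setminus R$. Let $U_{s+1}$ consist of the
nodes of $U_s$ that see all the other main colors in $U_s$. While $|U_s|\ge q^{-10}N$, the
claim shows that each round removes more than $q^{-12}N$ nodes. Afterwards each round
removes at least half of the nodes, by Lemma \ref{sparse}(a). So $|U_T|\le q^{-30}N$ for
some $T$ depending only on $q$. By Lemma \ref{sparse}(c) and Cauchy--Schwarz, some $v\in R$
has no neighbour in $U_T$ and has a ball of radius $T+1$ which is a tree.

We now recolor along this tree, in the spirit of \cite{M}. Each $i\in U_0\setminus U_T$ has
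a main color $c(i)\ne\sigma(i)$ such that all its neighbours of color $c(i)$ were removed
in earlier rounds. Let $c(v)$ be any main color. Starting from $v$, draw an arrow from each
node $i$ reached so far to all its neighbours of color $c(i)$. Recolor each reached node
$i$ with $c(i)$, in order of removal and with $v$ last.

When $i$ moves, its neighbours of original color $c(i)$ have already moved. Moreover two
adjacent reached nodes are joined by an arrow $i\to l$, because the ball is a tree, and
then $c(l)\ne\sigma(l)=c(i)$. Thus every move is legal, and $R$ has lost the node $v$. This
proves (D).

\section{Covering the colors around a node}

From now on $d$ is in the range of (E). In particular $qe^{-\lambda}\le\frac12\ln q$.

It is not enough to construct frozen pairs. If two adjacent nodes are each the only
neighbour of their color for the other, both entries on that edge become white. We exclude
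such failures by marking half-edges. The mark $+$ allows a node to send white along the
edge, and the mark $-$ says that it does not rely on what it receives. This section studies
the colors and marks around one node, for two copies of the system.

\subsection{Balls and lines}

Put $p=1/\ln^2q$ and $k=\lceil d-pd\rceil-3$, so that $k/r=\lambda+o(1)$. A \emph{ball} is
a color in $[r]$ together with a mark in $\{0,+,-\}$. The \emph{line} $i$ is the set
$\{(i,0),(i,+)\}$. Let $\theta\in[p/2,1]$; it will be fixed later. In a configuration of
balls, a line $\ell$ has weight
\[
\varphi_\ell=\begin{cases}0&\text{if it contains no ball},\\
\theta^{-1}\one\{\text{the mark is }+\}&\text{if it contains exactly one ball},\\
1&\text{if it contains two or more balls}.\end{cases}
\]
A \emph{double ball} is a pair $e=(x,y)$ of balls. The lines of the first copy are
\emph{rows} and those of the second are \emph{columns}. We regard both as sets of double
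balls.

For a set $\cL$ of rows and columns let $\Phi_\cL=\prod_{\ell\in\cL}\varphi_\ell$. Let
$Z_n=\E_n\Phi_\cL$ be its mean for $n$ independent double balls of law $\pi$, and put
$\Psi_\cL(\pi)=\ln Z_k$. For a set $S$ of lines let $\zeta(S)=\exp(-k\pi(\bigcup S))$. A
line is \emph{short} if it contains at most two balls.

Fix a small $\gamma\in(0,0.01]$. The law $\pi$ is \emph{regular} on $\cL$ if
$|r\pi(\ell)-1|\le\gamma$ for all $\ell\in\cL$. We write $X\lesssim Y$ if
$X\le r^{C\gamma}Y$ for an absolute constant $C$ and all $q$ large in terms of $\gamma$.
Only finitely many such constants occur, so we may take every $C\gamma$ as small as we
wish.

\begin{lemma}\label{ratio}
Let $\pi$ be regular on $\cL$.

(a) $Z_n\le(1+4r^{3\gamma}/k)Z_{n-1}$ for $k\le n\le2k$.

(b) If $n\in\{k-2,k-1\}$, $S\subseteq\cL$ and $1\le|S|\le4$, then
\[
\E_n\big[\one\{\text{all lines of $S$ are short}\}\,\Phi_{\cL\setminus S}\big]
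\lesssim\zeta(S)Z_k .
\]
\end{lemma}

\begin{proof}
Let $k-2\le n\le2k$, let $K$ be the number of short lines of $\cL$, and put
$K_0=r^{3\gamma}$. A line is short with probability at most $r^{-1+\gamma+o(1)}$. Negative
association among the rows and among the columns, together with Cauchy--Schwarz, gives
$\E(e/\theta)^K\le\exp(r^{\gamma+o(1)})$. Any product of weights is at most $\theta^{-K}$.

On the other hand $Z_n\ge\PP(K=0)\ge\exp(-r^{2\gamma+o(1)})$. To see this, apply Harris'
inequality to a Poisson number of double balls of mean $(1-\gamma)k$. That number exceeds
$k-2$ with probability exponentially small in $k$.

So the event $K>K_0$ contributes at most $e^{-K_0/2}\min_nZ_n$ to any of our expectations.
Since $\zeta(S)\ge r^{-9}$, this is negligible also in (b).

If $K\le K_0$, at most $2K_0$ double balls lie in short lines. Deleting any other double
ball leaves $\Phi_\cL$ unchanged. Exchangeability now gives (a).

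For (b), link two lines of $\cL$ if their intersection has probability at least
$r^{-1-7\gamma}$. A line has at most $2r^{7\gamma}$ links. Let $S'\supseteq S$ be the set
of short lines connected to $S$ by links between short lines. Consider the configurations
$\omega$ with $K\le K_0$ and a given $S'$.

Add to $\omega$ a Poisson process $\xi$ of intensity $k\pi$ restricted to $\bigcup S'$.
With probability at least $1/2$, each line of $S'$ receives between $2$ and $20\lambda$ new
balls and no other short line receives any. Indeed the three kinds of failure have
probabilities at most $K_0r^{-1+\gamma+o(1)}$, $K_0e^{-20\lambda}$ and
$kK_0^2r^{-1-7\gamma}$. On success,
\[
\Phi_{\cL\setminus S}(\omega)\le\theta^{-|S'|}\Phi_\cL(\omega+\xi).
\]
The part $|\xi|=j$ of the Poisson law is $\zeta(S')k^j/j!$ times the law of $j$ further
independent double balls, restricted to $\bigcup S'$. Symmetrize over the $\binom{n+j}{j}$
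positions of the new balls. Given $\omega+\xi$, at most $(20\lambda+3)^{2|S'|}$ choices of
positions are possible, since each line of $S'$ has at most two old balls. We have
$k^jn!/(n+j)!\le2$. Also $2\le j\le20\lambda K_0$, so $Z_{n+j}\le2Z_k$ by (a). The
contribution of $S'$ is therefore at most
\[
(\ln r)^{O(|S'|)}\zeta(S')Z_k .
\]
There are at most $O(r^{7\gamma})^{s}$ possible sets $S'$ of size $s$. We always have
$\zeta(S')\le\zeta(S)$. Moreover $\pi(\bigcup S')\ge(1-\gamma)s/(2r)$, so
$\zeta(S')\le r^{-s/5}\zeta(S)$ when $s\ge20$. Summing over $S'$ gives (b).
\end{proof}

Let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ be the squared Hellinger distance. It is at most the
relative entropy $\KL(P\|Q)$, and at most the $\chi^2$ distance. Subscripts $1$ and $2$
denote the marginals on the two copies. Let $\zeta^*$ be the maximum of $\zeta(S)$ over the
sets $S\subseteq\cL$ made of one row and one column, or zero if there are none. Put
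\[
\|P-Q\|^2=h^2(P_1,Q_1)+h^2(P_2,Q_2)+r\zeta^*h^2(P,Q).
\]
For regular $\pi$ we have $\zeta^*\lesssim1/r$, and hence $\|P-Q\|\lesssim h(P,Q)$.

\begin{lemma}\label{deriv}
If $\pi,P,Q,P',Q'$ are regular on $\cL$, the derivatives at $\pi$ satisfy
\[
|\Psi_\cL'[P-Q]|\lesssim\|P-Q\|,\qquad
|\Psi_\cL''[P-Q,P'-Q']|\lesssim\|P-Q\|\,\|P'-Q'\|.
\]
\end{lemma}

\begin{proof}
Write $\Delta=P-Q$ and $\Delta'=P'-Q'$. It suffices to bound $Z_k'/Z_k$ and $Z_k''/Z_k$. We
have
\[
Z_k''[\Delta,\Delta']=k(k-1)\sum_{e,e'}\Delta(e)\Delta'(e')\,\E_{k-2}\Phi_\cL(\omega+e+e').
\]
Regard the four halves of $e$ and $e'$ as added separately, and expand in finite
differences over the subsets of these halves. A term vanishes unless each of its halves
lies in a line of $\cL$ that is short in $\omega$. If these lines form the set $S$, the
term is at most $16\theta^{-4}\Phi_{\cL\setminus S}(\omega)$ in absolute value. Terms that
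do not involve both $e$ and $e'$ disappear, because $\Delta$ and $\Delta'$ have total mass
zero.

Now let $S$ and $S'$ range over the single lines and the row--column pairs of $\cL$. For a
line, let $\delta(S)$ be the $\ell^1$ norm on that line of the corresponding marginal of
$\Delta$. For a pair, let it be the $\ell^1$ norm of $\Delta$ on $\bigcap S$. Define
$\delta'$ from $\Delta'$ in the same way. Lemma \ref{ratio}(b) gives
\[
\frac{|Z_k''|}{Z_k}\lesssim r^2\sum_{S,S'}\delta(S)\delta'(S')\zeta(S\cup S'),\qquad
\frac{|Z_k'|}{Z_k}\lesssim r\sum_S\delta(S)\zeta(S).
\]
Let $\vartheta(S)=(P+Q+P'+Q')(\bigcap S)$. For a given $S$, only $O(\lambda)$ lines $\ell$
have $k\pi(\ell\cap\bigcup S)>1$. The others have
$\zeta(S\cup\{\ell\})\lesssim\zeta(S)/r$. Consequently
\[
\sum_{S'}\vartheta(S')\zeta(S\cup S')\le\frac{10}r\sum_{\ell\in\cL}\zeta(S\cup\{\ell\})
\lesssim\frac{\zeta(S)}r,\qquad r\sum_S\vartheta(S)\zeta(S)\lesssim1 .
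\]
By Cauchy--Schwarz, $\delta(S)^2/\vartheta(S)$ is at most twice the part of the relevant
Hellinger sum that is carried by $S$. Hence
\[
r\sum_S\frac{\delta(S)^2\zeta(S)}{\vartheta(S)}\lesssim\|P-Q\|^2 .
\]
One more application of Cauchy--Schwarz, with the weights $\vartheta$, gives both bounds.
\end{proof}

\subsection{The law around a node}

Let $b$ be the law of a ball with uniform color, whose mark is $-$ with probability $p$ and
$+$ with probability $(1-p)\theta$. Under $b$, averaging over the marks $0$ and $+$ turns
each $\varphi_\ell$ into the indicator that $\ell$ is non-empty.

For $I\subseteq[r]$ consider the law of $k$ balls proportional to $b^{\otimes k}\Phi_I$.
Let $a_I/r$ be the probability that the first ball is alone in a given line of $I$. It does
not depend on $\theta$, and $a_I\lesssim1/r$ by Lemma \ref{ratio}(b). If the other balls
already occupy all the lines of $I$, the first ball has law $b$. Its density with respect
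to $b$ is therefore
\begin{equation}\label{marg}
f_I(i,s)=1-\frac{a_I|I|}{r}+\frac{a_I}{(1-p)\theta}\one\{i\in I,\ s=+\}.
\end{equation}
Let $\mu$ be this law of $k$ balls for $I=[r]$, and let $u=f_{[r]}b$ be its marginal. We fix
$\theta=(1+o(1))p$ so that \emph{the marks $+$ and $-$ are equally likely under $u$}. This
means solving $(1-a)(1-p)\theta+a=(1-a)p$ with $a=a_{[r]}$.

Apply Lemma \ref{deriv} at $b\otimes b$, with $\cL$ the set of rows, in the directions
$(fb)\otimes b$ and $(gb)\otimes b$ for small $f,g$ of $b$-mean zero. The first derivative
of $Z_k$, divided by $Z_k$, is $k\E_\mu f(x_1)$. The second is
$k(k-1)\E_\mu f(x_1)g(x_2)$. Therefore, for all $f$ and $g$,
\begin{equation}\label{cov}
|\mathrm{Cov}_\mu(f(x_1),g(x_2))|\le r^{-1.8}\|f\|_{L^2(u)}\|g\|_{L^2(u)} .
\end{equation}

Now let $\pi$ be any positive law of a double ball, and let $\bar\pi$ be the law of its two
colors. Let $\pi^\circ$ have colors of law $\bar\pi$ and two independent marks, each
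distributed as under $u$. Put
\begin{gather*}
D=\KL(\bar\pi\|\unif),\qquad
\cH=h^2(\pi,\pi^\circ)+h^2(\bar\pi_1,\unif)+h^2(\bar\pi_2,\unif),\\
\Gamma(\pi)=\ln\E_{\mu\otimes\mu}\prod_{j=1}^k\frac{\pi(e_j)}{(u\otimes u)(e_j)} .
\end{gather*}
The next estimate is the main one. It matters that it has no additive error.

\begin{lemma}\label{star}
For every $\eta>0$, all large $q$ and all $\pi$,
\[
\Gamma(\pi)\le\Big(\frac{qe^{-\lambda}}{\ln q}+\eta\Big)D+r\sqrt{\ln r}\;\cH .
\]
\end{lemma}

\begin{proof}
We take $\eta$ small and $\gamma$ small in terms of $\eta$. It suffices to prove the bound
with $O(\eta)$ in place of $\eta$.

Let $\beta=b\otimes b$ and $\psi=\beta/(u\otimes u)$. The function $\psi$ depends only on
the marks and equals $1+O(r^{-0.8})$. Put $t=\sum\pi\psi$, $\pi^1=\pi\psi/t$ and
$\pi^0=\pi^\circ\psi$. Thus $\pi^0$ has colors of law $\bar\pi$ and independent marks as
under $b$. We have $|t-1|=O(r^{-0.8}\sqrt\cH)$ and $h(\pi^1,\pi^0)=O(\sqrt\cH)$.

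Write $\Psi$ when all the lines are present. Then $\Gamma=k\ln t+\Psi(\pi^1)-\Psi(\beta)$
and $\Psi'(\beta)[\pi^1-\beta]=k(1/t-1)$, so that
\begin{equation}\label{breg}
\Gamma=\Psi(\pi^1)-\Psi(\beta)-\Psi'(\beta)[\pi^1-\beta]+O(\cH).
\end{equation}

Let $\cL$ be the set of lines on which both $\pi^0$ and $\pi^1$ are regular; $\beta$ is
regular on all lines. The number of the other lines is $n_1=O(r\cH/\gamma^2)$. Obtain $\cK$
from $\cL$ by deleting the columns $j$ for which $\bar\pi(i,j)\ge(1-\eta)/r$ for some $i$.
Let $n_2$ be their number. Each of them contributes at least $(1-2\eta)(\ln r)/r$ to
$D=\sum(\bar\pi\ln(r^2\bar\pi)-\bar\pi+r^{-2})$, a sum of non-negative terms. Hence
$n_2\le(1+O(\eta))rD/\ln r$.

We pass from $\pi^1$ to $\beta$ in four steps:
\begin{align}
\Psi(\pi^1)&\le\Psi_\cL(\pi^1)+n_1\ln(1/\theta),\label{s1}\\
\Psi_\cL(\pi^1)&\le\Psi_\cL(\pi^0)+\Psi_\cL'(\beta)[\pi^1-\pi^0]+r\cH+\eta D,\label{s2}\\
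\Psi_\cL(\pi^0)&\le\Psi_\cK(\beta)+\Psi_\cK'(\beta)[\pi^0-\beta]+r\cH+\eta D,\label{s3}\\
\Psi_\cK(\beta)&\le\Psi(\beta)+(1+o(1))e^{-\lambda}(n_1+n_2).\label{s4}
\end{align}
Step (\ref{s1}) is the inequality $\varphi_\ell\le1/\theta$.

For (\ref{s2}), use the mean value theorem between $\pi^0$ and $\pi^1$, and then move the
point of differentiation to $\beta$. By Lemma \ref{deriv} the error is
$\lesssim\sqrt\cH(\sqrt\cH+\sqrt D)$.

For (\ref{s3}), note that under $\pi^0$ the mean of $\Phi_\cL$ is the probability that all
the lines of $\cL$ are non-empty. So $\Psi_\cL(\pi^0)\le\Psi_\cK(\pi^0)$. On the segment
from $\beta$ to $\pi^0$, the union of a row and a column of $\cK$ has probability at least
$(1+\eta-2\gamma)/r$. Thus $r\zeta^*\le r^{-\eta/2}$. By Lemma \ref{deriv} the Taylor
remainder is $\lesssim\cH+r^{-\eta/2}D$.

For (\ref{s4}), the two copies are independent under $\beta$, and we restore the missing
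lines one at a time. Let $i\notin I$, and let $P$ be the probability that $k$ balls
conditioned to avoid the line $i$ occupy all the lines of $I$. Among
$k+\lceil20\lambda\rceil$ unconditioned balls, at least $k$ avoid $i$ with probability
$1-o(1)$. Lemma \ref{ratio}(a) therefore gives $P\le(1+o(1))Z_k$, where $Z_k$ refers to
$I$. So, given that the lines of $I$ are occupied, $i$ is empty with probability at most
$(1+o(1))(1-(1-p)/r)^k=(1+o(1))e^{-\lambda}$.

It remains to compare the linear terms. For a set with rows $I$ and columns $I'$, the
derivative at $\beta$ in the direction $\Delta$ is $k\sum\Delta(x,y)f_I(x)f_{I'}(y)$, and
$|f_I-1|\lesssim1/r$ by (\ref{marg}). The difference
$(\Psi_\cL'-\Psi')(\beta)[\pi^1-\pi^0]$ is zero if $n_1=0$, and is $\lesssim\sqrt\cH$ in
any case. Hence it is at most $n_1+r\cH$.

Next, the average of $f_I$ over the mark is $1+a_I\chi_I$, where $\chi_I=\one_I-|I|/r$. It
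follows that $\Psi'(\beta)[\pi^0-\beta]=0$. If $I,I'$ are the rows and columns of $\cK$, it
also follows that
\[
\Psi_\cK'(\beta)[\pi^0-\beta]=k\,\E_{\bar\pi}\big[a_I\chi_I(i)+a_{I'}\chi_{I'}(j)
+a_Ia_{I'}\chi_I(i)\chi_{I'}(j)\big].
\]
Apply $|P(A)-Q(A)|\le h^2+2h\sqrt{Q(A)}$ to the complements of $I$ and $I'$. The first two
terms are then $\lesssim\cH+\sqrt{\cH(n_1+n_2)/r}$, so they are at most
$r\cH+(n_1+n_2)/r$. The third term is zero if $n_1=0$, and is $\lesssim1/r$ otherwise.

Inserting all this in (\ref{breg}) gives
\[
\Gamma\le\big((1+o(1))e^{-\lambda}+1/r\big)n_2+2\eta D+O(r\cH+n_1\ln\ln q).
\]
The bounds on $n_1$ and $n_2$ finish the proof.
\end{proof}

\section{Counting the whitenings}

\subsection{The upper bound}

If $\lambda>\ln q$, then $qe^{-\lambda}<1$, and it is enough that the expected number of
legal colorings is $O_N(e^{N(\ln q-\lambda/2)})$.

If $\lambda\le\ln q$, recall that a non-trivial whitening is determined by its frozen pair,
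and use Lemma \ref{first} with $q'=q$. For $x<1/2$ we have $f<0$. For $x\ge1/2$ we have
$x\ln q-\lambda x^2/2\le\ln q-\lambda/2$ and $xe^{-\lambda x}\ge e^{-\lambda}$. Hence
$xf\le\Sigma(d)+o(\ln q)$. This proves the upper bound in (E).

\subsection{Nodes of atypical degree}

Put $\tau=pd$. Let $W_0$ be the set of nodes whose degree differs from $d$ by more than
$\tau$. Enlarge it by repeatedly adding nodes with at least three neighbours in the current
set. Call the result $W$, and call its complement $U$. The \emph{pieces} are the components
of the graph formed by all the nodes and by the edges that meet $W$. A piece is
\emph{trivial} if it is a single node of $U$. The next argument is of the type used by Alon
and Kahale \cite{AK}.

\begin{lemma}\label{pieces}
Whp every piece has $O_N(\ln N)$ nodes, and the cubes of the sizes of the non-trivial
pieces add up to at most $q^{-20}N$.
\end{lemma}

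\begin{proof}
Whp $|W_0|\le q^{-11}N$. Each added node brings three edges, so $|W|\le2|W_0|$ by Lemma
\ref{sparse}(a). For the same reason, if $C$ is the part in $W$ of a non-trivial piece,
then $|C\cap W_0|\ge|C|/2$.

Put $x=\lfloor\frac12\sum_{v\in C\cap W_0}|\deg v-d|\rfloor$. Then $x\ge\tau/5$ and the
piece has at most $3qx$ nodes. Removing the leaves in $U$ from a spanning tree of the piece
leaves a tree that contains $C$ and has at most $2|C|\le9x/\tau$ nodes. Some subset of this
tree has a degree sum that differs by at least $x$ from $d$ times its size. Call a node
\emph{$x$-bad} if it lies in a tree with these last two properties.

The expected number of trees with $s$ nodes through a given node is at most $(ed)^s$. Given
such a tree, the degree sum of a subset is a binomial variable plus at most $2s$. By
Bernstein's inequality a node is $x$-bad with probability at most
\[
\sum_{s\le9x/\tau}(2ed)^s\,2e^{-cx\tau/d}\le e^{-c'x/\ln^2q},
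\]
with absolute constants $c,c'>0$. So whp only values $x=O_N(\ln N)$ occur. Furthermore
$\sum_{x\ge\tau/5}(3qx)^3e^{-c'x/\ln^2q}\le q^{-21}$. For fixed $x$, being $x$-bad is a
local property, so the fraction of $x$-bad nodes obeys the law of large numbers. Markov's
inequality controls the tail of the sum over $x$.
\end{proof}

By Lemma \ref{sparse}(a), every subgraph of a piece has a node of degree at most $2$. Whp
each of the degrees $\lfloor d\rfloor$ and $\lfloor d\rfloor+1$ occurs in at least $N/q$
trivial pieces.

Condition on $W$, on the edges meeting $W$, and on the degrees $k_v$ in $G[U]$. We have
$k<k_v\le k^+:=d+\tau$. Replacing $G[U]$ by another graph with these degrees does not
affect the construction of $W$, so $G[U]$ is uniform given its degrees. We generate it by a
uniform pairing of its $2m$ half-edges, which is simple with probability bounded away from
zero. Put $n=|U|$.

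\subsection{A weighted count}

A \emph{spin} on a half-edge is a triple $(c,c',s)$ with $c\ne c'$. It records the color of
the node, the color expected at the other end, and a mark. Let $J(c,c',s)=(c',c,-s)$. A
pair of half-edges is \emph{consistent} if $J$ exchanges their spins.

Draw the spins independently of the pairing, as follows. Give each piece an independent
uniform legal coloring. At a node of $U$ of color $c$, identify $[q]\setminus\{c\}$ with
$[r]$. Give $k$ designated half-edges balls of law $\mu$, and give the other half-edges
independent balls of law $u$. All the half-edges then have the same spin law $\bar u$. It
is $J$-invariant by the choice of $\theta$.

Let $X$ be the vector that counts the spins of each kind. Fix a $J$-invariant integer
vector $g_0=2m\bar u+O_N(1)$ of sum $2m$, and define
\[
Y=\PP(X=g_0\text{ and all pairs are consistent}\mid\text{pairing}).
\]

Consistent spins define a legal coloring $\sigma$ of the whole graph. Consider the directed
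edges $(i|j)$ inside $U$ whose half-edge at $i$ is not marked $+$. \emph{This set is
self-supporting.} Indeed its edges entering $i$ are those whose half-edge at $i$ is not
marked $-$. These show all the other colors, and a color shown only once is on a half-edge
marked $+$. Thus $w_\sigma(i)=\sigma(i)$ on $U$, and different colorings of $U$ obtained in
this way give different whitenings.

Let $X^{(2)}$ count the pairs of spins in two independent copies. We denote the simultaneous
action on both copies again by $J$. Spins with a $J$-invariant count vector $g$, in one
copy or in two, are consistent with probability
\begin{equation}\label{match}
\cP(g)=\frac{\prod_x(g_x!)^{1/2}}{(2m-1)!!}=n^{O_N(1)}e^{-m\,\mathrm{Ent}(g/2m)} .
\end{equation}
We have $\E Y=\PP(X=g_0)\cP(g_0)$ and $\E Y^2=\sum_g\PP(X^{(2)}=g)\cP(g)$. The sum runs
over the $J$-invariant $g$ with both marginals equal to $g_0$.

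\subsection{The exponent of the second moment}

Let $\nu$ be a positive $J$-invariant law of a pair of spins, with both marginals $\bar u$.
Let $a=(a_1,a_2)$ be the two colors of the node and $a'$ the two colors at the other end.
They have the same law $\rho$, and $\rho$ has uniform marginals. Let $\pi_a$ be the
conditional law of the double ball given $a$. With $a$ distributed as $\rho$, put
\[
D_0=\KL(\rho\|\unif),\quad D_1=\E\,\KL(\bar\pi_a\|\unif),\quad
D_2=\E\,\KL(\pi_a\|\pi_a^\circ).
\]
Then $\KL(\nu\|\bar u\otimes\bar u)=D_0+D_1+D_2$.

Let $\nu^*$ give $(a,a')$ the law $\rho_a\rho_{a'}\one\{a_1\ne a_1',\,a_2\ne a_2'\}/z$,
with independent marks distributed as under $u$. Here $z=(1-1/q)^2+y$, where
$y=\|\rho-\unif\|_2^2\le1/q$. Expanding the entropies gives
\begin{equation}\label{slack}
\cS:=\KL(\nu\|\nu^*)=D_1+D_2-D_0+\mathcal E,\qquad
\mathcal E=\ln\frac{z}{(1-1/q)^2}\ge0 .
\end{equation}
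Also $D_2\le\cS$ by the chain rule.

Achlioptas and Naor \cite{AN} proved that, among laws $\rho$ with uniform marginals, the
uniform one maximizes $\mathrm{Ent}(\rho)+(r\ln r)\ln z$. In our notation,
\begin{equation}\label{AN}
\mathcal E\le\frac{D_0}{r\ln r},\qquad\text{and so}\qquad y=O\Big(\frac{D_0}{q\ln q}\Big).
\end{equation}

\begin{lemma}\label{rate}
For every $\eta>0$ and all large $q$ there is a function $f$ of a pair of spins, with
$\|f\|_\infty=O_N(1+\ln(1/\min\nu))$, such that
\[
2m\,\E_\nu f-\ln\E e^{\langle f,X^{(2)}\rangle}-m\,\KL(\nu\|\bar u\otimes\bar u)
\ge n\Big[\Big(\frac{\Sigma(d)}{\ln q}-2\eta\Big)D_0+\cS\Big].
\]
\end{lemma}

\begin{proof}
Let $\hat\Gamma_a\ge0$ be the bound of Lemma \ref{star} for $\pi_a$. Take
\[
f(a,e)=\ln\frac{\pi_a(e)}{(u\otimes u)(e)}-\frac{\hat\Gamma_a}{k}
+\frac{\ln(q^2\rho_a)}{k^+}.
\]
Given its colors $a$, a node $v$ contributes to $\E e^{\langle f,X^{(2)}\rangle}$ a factor
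at most $(q^2\rho_a)^{k_v/k^+}$. The pair $a$ is uniform at every node. So a trivial piece
contributes at most $1$, by Jensen's inequality.

For the other pieces use $q^2\rho_a\le\exp(q^2\rho_a-1)$. The exponent is centered, and by
Pinsker's inequality it is at most $q^2\sqrt{D_0}$ in absolute value. Hoeffding's lemma
bounds the contribution of a piece with $j$ nodes by $\exp(j^2q^4D_0/2)$. Lemma
\ref{pieces} then gives $\ln\E e^{\langle f,X^{(2)}\rangle}=o(1)\,nD_0$ as an upper bound.

The numbers $2m/n$, $k$ and $k^+$ are all $(1+o(1))d$. The left side of the lemma, divided
by $n$, is thus at least
\begin{equation}\label{lhs}
\frac mn(D_1+D_2-D_0)+(1-o(1))D_0-(1+o(1))\,\E\hat\Gamma_a .
\end{equation}
By (\ref{slack}) and (\ref{AN}), the first term is at least
$\frac mn\cS-(1+o(1))\frac{\lambda}{2\ln q}D_0$.

Under $\nu^*$ the probability of $a$ and $a_1'=i$, for $i\ne a_1$, is
$\rho_a(1/q-\rho_{ia_2})/z$. The $\chi^2$ distance of this law from the law $\rho_a/r$ is
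at most $(2r/z^2)(y/q+y^2/r)=O(y)$. The triangle inequality for $h$ gives
$\E h^2((\bar\pi_a)_1,\unif)=O(\cS+y)$, and the same holds for the second copy. Hence
$\E\cH(\pi_a)=O(\cS+y)$. Since $D_1\le D_0+\cS$, and by (\ref{AN}),
\[
\E\hat\Gamma_a\le\Big(\frac{qe^{-\lambda}}{\ln q}+\eta+o(1)\Big)D_0+o(d)\,\cS .
\]
Substitution in (\ref{lhs}) proves the lemma.
\end{proof}

Take $\eta=\varepsilon^2/20$. To a vector $g$ in the sum for $\E Y^2$ associate
\[
\nu=\Big(1-\frac Cm\Big)\frac g{2m}+\frac Cm\,u'\otimes u',
\]
where $u'$ is chosen to make the marginals exactly $\bar u$. For a large constant $C$,
independent of $N$, the law $u'$ is positive and bounded below. Then $2m\nu=g+O_N(1)$ and
$\|f\|_\infty=O_N(\ln n)$.

We shall see in a moment that $\PP(X=g_0)=n^{O_N(1)}$. Chernoff's bound, Lemma \ref{rate}
and (\ref{match}) then give
\begin{equation}\label{term}
\frac{\PP(X^{(2)}=g)\cP(g)}{(\E Y)^2}\le n^{O_N(1)}
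\exp\Big(-n\Big[\Big(\frac{\Sigma(d)}{\ln q}-2\eta\Big)D_0+\cS\Big]\Big).
\end{equation}
Because $D_0+D_1+D_2\le2D_0+\cS$, the square bracket is at least
$c\,\KL(\nu\|\bar u\otimes\bar u)$ for some $c>0$.

\subsection{Gaussian fluctuations and short cycles}

It suffices to argue along subsequences. We may thus assume that $n/N$ and the proportion of
pieces of each type converge. A type records the piece with its half-edges and the
designated ones. By Lemma \ref{pieces}, sums of the squares of the sizes converge as well.

Let $V$ be the space of centered functions in $L^2(\bar u)$. For two distinct half-edges
$\iota,\iota'$ of one piece, let $T_{\iota\iota'}f(x)=\E[f(x_{\iota'})\mid x_\iota=x]$.
Summing over all such ordered pairs, put
\[
B=\frac1{2m}\sum T_{\iota\iota'}\ \text{ on }V,\qquad
B_2=\frac1{2m}\sum T_{\iota\iota'}\otimes T_{\iota\iota'}\ \text{ on }V\otimes V .
\]
The normalized fluctuation
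$\xi=\sqrt{2m}\,\big(X^{(2)}/(2m\,\bar u\otimes\bar u)-1\big)$ has covariance $1+B$ on each
of $V\otimes1$ and $1\otimes V$. It has covariance $1+B_2$ on $V\otimes V$, and the three
blocks are uncorrelated.

The vectors $X$ and $X^{(2)}$ are sums of independent contributions of the pieces. They obey
the local central limit theorem on the lattice of all integer vectors of sum $2m$. Indeed
third moments are bounded on average, and there are linearly many trivial pieces of two
consecutive degrees. At such a piece, a half-edge that is not designated can change its
ball freely. Changes of the color of the node, at the two coprime degrees, generate the
remaining differences of the lattice.

The Gaussian approximation has relative error $o_N(1)$ uniformly for $|\xi|\le\ln n$. This
follows by the usual exponential tilt, of size $O_N(\ln n/\sqrt n)$. The tilt changes the
law of each piece by a factor $1+o_N(1)$, since pieces have size $O_N(\ln n)$.

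By (\ref{term}), the terms of $\E Y^2$ with $|\xi|>\ln n$ are negligible. In the others,
$\xi$ lies within $O_N(n^{-1/2})$ of a full lattice in the $J$-invariant subspace of
$V\otimes V$, whose mesh tends to zero.

Compare with the model in which all spins are independent with law $\bar u$. There $Y$ does
not depend on the pairing, so the terms of $\E Y^2/(\E Y)^2$ add up to one. By Stirling's
formula they are asymptotically proportional to $e^{-|\xi|^2/4}$, with negligible tails.
The ratio of our term to the term of that model is asymptotic to
\[
\det(1+B_2)^{-1/2}\exp\Big(\frac12\big\langle\xi,B_2(1+B_2)^{-1}\xi\big\rangle\Big),
\]
because the blocks $V\otimes1$ and $1\otimes V$ cancel against $(\E Y)^2$. Applying
(\ref{term}) with $|\xi|$ of order $\ln n$ shows that the total quadratic form on the
invariant subspace is uniformly negative definite. The sum therefore converges to a
Gaussian integral. With $P=(1+J)/2$, and with $B_2$ now denoting its limit, we obtain
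\begin{equation}\label{det}
\begin{split}
\frac{\E Y^2}{(\E Y)^2}&\to
\Big[\det(1+B_2)\det\big(1-2PB_2(1+B_2)^{-1}\big)\Big]^{-1/2}\\
&=\det(1-B_2J)^{-1/2}.
\end{split}
\end{equation}

The spectral radius of $B_2J$ is less than one. To see this, let $\Pi$ be the projection of
$V$ onto functions of the color of the node, and put $\Lambda=\Pi+r^{-0.9}(1-\Pi)$. For
half-edges at different nodes, $T=\Pi T\Pi$. For half-edges at one node, $T$ is the
identity on the range of $\Pi$, and by (\ref{cov}) it has norm at most $r^{-1.8}$ on the
orthogonal complement. In both cases $T=\Lambda\tilde T\Lambda$ with $\|\tilde T\|\le1$.
Since $\Pi J\Pi=-\Pi/r$, we have $\|\Lambda J\Lambda\|\le4r^{-0.9}$. The sum defining $B_2$
has at most $2d\cdot2m$ terms, by Lemma \ref{pieces}. So the spectral radius is at most
$32\,d\,r^{-1.8}<1$.

We now use small subgraph conditioning, due to Robinson and Wormald, in the form of
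\cite[Theorem 1]{J}. Suppose that countably many counts converge jointly to independent
Poisson variables with means $\kappa_i>0$. Suppose that, under the law biased by $Y$, their
joint factorial moments converge to those of independent Poisson variables with means
$\kappa_i(1+\delta_i)$. Suppose finally that
$\E Y^2/(\E Y)^2\to\exp(\sum\kappa_i\delta_i^2)<\infty$. Then $Y/\E Y$ converges in law,
jointly with the counts. The limit is almost surely positive unless some count with
$\delta_i=-1$ is non-zero.

We count the cycles in the multigraph whose vertices are the pieces. A cycle is classified
by the types of its pieces and by the half-edges at which it enters and leaves them.
Classes whose limiting mean is zero are discarded. The Poisson limits are the usual ones
for a random pairing.

Fix finitely many disjoint cycles and the spins on their pieces. This changes the
probability that $X=g_0$ by a factor $1+o_N(1)$, by the local limit theorem. By
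(\ref{match}), a prescribed consistent pair with spins $x,Jx$ is present with probability
asymptotic to $1/(2m\bar u(x))$, instead of $1/(2m)$. The bias by $Y$ therefore multiplies
the probability of these cycles by a product over the cycles. A cycle with transition
operators $T_1,\dots,T_j$ has the factor
\[
1+\delta,\qquad\delta=\tr_V(T_1J\cdots T_jJ).
\]
Overlapping cycles of fixed classes contribute $O_N(1/n)$, since they use more pairs than
pieces. A cycle of length $j$ has $2j$ choices of root and orientation, so
\[
\sum_i\kappa_i\delta_i^2=\sum_{j\ge1}\frac{\tr(B_2J)^j}{2j}=-\frac12\ln\det(1-B_2J).
\]
This agrees with (\ref{det}).

Finally, $\delta>-1$ unless the cycle is a loop at one node. Indeed, in any other case the
pieces together with the edges of the cycle form a loopless graph in which every subgraph
has a node of degree at most $4$. It has a legal coloring. Give the half-edges of the cycle
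the mark $0$. Two prescribed balls of mark $0$ have positive probability under $\mu$,
because $k\ge2r+2$.

We conclude that, conditionally on the pairing being simple, $Y\ge\E Y/n$ whp.

\subsection{The lower bound}

Write $Y=\sum_\sigma Y_\sigma$ according to the coloring $\sigma$ of $U$. The sum
$\E\sum_\sigma Y_\sigma^2$ consists of the terms of $\E Y^2$ in which the two copies give
every node of $U$ the same color. For these terms $D_0=\ln q-o_N(1)$. By (\ref{term}) and
Markov's inequality, whp
\[
\sum_\sigma Y_\sigma^2\le(\E Y)^2\exp\big(-n[\Sigma(d)-2\eta\ln q-o_N(1)]\big).
\]
By Cauchy--Schwarz, the number of $\sigma$ with $Y_\sigma>0$ is at least
$Y^2/\sum_\sigma Y_\sigma^2$. Each of them extends to a legal coloring of $G$ whose
whitening has node values $\sigma$ on $U$. Since $n\ge(1-q^{-20})N$ and
$2\eta\ln q\le0.4\,\varepsilon\Sigma(d)$, this gives the lower bound in (E). Whitenings are
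constant on clusters, so there are at least as many clusters. The proof of (E) is complete.

\section{Conclusions}

For large $q$, three things happen at the average degree $q(\ln q-\ln\ln q+\ln2+o(1))$. The
local equilibrium equations acquire non-trivial solutions, the whitening starts to depend
on the coloring, and the space of colorings becomes disconnected. Below this point the
conjectured correspondence between whitenings and clusters holds, since there is exactly
one of each.

In \cite{P} the white solution was expected to be the only whitening up to the onset of
survey propagation, with a complexity that decreases from there on. Taken as a statement
about all whitenings, this is not correct for large $q$. Exponentially many of them appear
about $2q\ln\ln q$ below the value computed in \cite{KPW}. On the scale $\ln q$ their
complexity starts from zero and at first increases. These whitenings come from atypical
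colorings, so there is no conflict with the results on typical ones.

We have not shown that, above the threshold, different clusters have different whitenings.
Our results also say nothing about small $q$ or about the quasi-solutions of the
uncolorable phase.

\begin{thebibliography}{99}

\bibitem{P} G. Parisi, \emph{On local equilibrium equations for clustering states}, arXiv
preprint (December 2002).

\bibitem{AF} M. Anastos and A. Frieze, \emph{On the connectivity threshold for colorings of
random graphs and hypergraphs}, arXiv:1803.05246.

\bibitem{M} M. Molloy, \emph{The freezing threshold for $k$-colourings of a random graph},
J. ACM 65 (2018).

\bibitem{KPW} F. Krzakala, A. Pagnani and M. Weigt, \emph{Threshold values, stability
analysis and high-$q$ asymptotics for the coloring problem on random graphs}, Phys. Rev. E
70 (2004) 046705.

\bibitem{CO} A. Coja-Oghlan, \emph{Upper-bounding the $k$-colorability threshold by
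counting covers}, arXiv:1305.0177.

\bibitem{BDSZ} A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborov\'a, \emph{The
large deviations of the whitening process in random constraint satisfaction problems},
arXiv:1602.01700.

\bibitem{FKSDZ} N. Fajas Descamps, C. Koller, D. Sergo, O. Duranthon and L. Zdeborov\'a,
\emph{Phase transitions in depth of deductive reasoning: The Sudoku problem on random
graphs}, arXiv:2612.12049.

\bibitem{DR} D. Dubhashi and D. Ranjan, \emph{Balls and bins: a study in negative
dependence}, Random Structures Algorithms 13 (1998) 99--124.

\bibitem{AN} D. Achlioptas and A. Naor, \emph{The two possible values of the chromatic
number of a random graph}, Ann. of Math. 162 (2005) 1335--1351.

\bibitem{DFFV} M. Dyer, A. Flaxman, A. Frieze and E. Vigoda, \emph{Randomly coloring sparse
random graphs with fewer colors than the maximum degree}, Random Structures Algorithms 29
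(2006) 450--465.

\bibitem{AK} N. Alon and N. Kahale, \emph{A spectral technique for coloring random
3-colorable graphs}, SIAM J. Comput. 26 (1997) 1733--1748.

\bibitem{J} S. Janson, \emph{Random regular graphs: asymptotic distributions and
contiguity}, Combin. Probab. Comput. 4 (1995) 369--405.

\end{thebibliography}

\end{document}
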